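# Confirmatory adaptive survival trials beyond Markov models: when the full disease history can be used without loss of power

Claude

*Autonomous unpublished manuscript*

## Abstract

Interim decisions in a survival trial can inflate the type I error rate if they use the disease history of patients who remain under observation. Existing remedies discard events, lower the nominal level, or restrict the disease model, for instance to be Markovian. We determine how far this last restriction can be relaxed.

We consider $n$ patients randomised 1:1. Each event intensity is an unspecified baseline times a bounded relative risk, which depends on the patient's history through an unknown, time-varying member of a known convex class. Among stagewise tests that retain the local power of the log-rank test throughout the model, we study the largest inflation that an interim decision can cause under the global null hypothesis. Let $v(\gamma)$ be the fat-shattering dimension of the class. The inflation can be made to tend to zero if and only if $v(\gamma)$ is finite for all $\gamma$. It can be made zero at every sample size if and only if $v(\gamma)=o(\gamma^{-2})$. For Hölder smoothness $\beta\le d/2$ in $d$ history variables, an inflation of at most $e^{-\ell_n}$ is attainable if and only if $\ell_n=o(n^{2\beta/d})$.

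The tests are randomised sign tests. The exact version covers semi-Markov models with relative risks of bounded variation. It controls the familywise error rate in finite samples for hypotheses on the intensities of progression and death.

**Keywords:** adaptive design, fat-shattering dimension, log-rank test, multi-state model, semi-Markov model

## 1 Introduction

Adaptive survival trials are usually analysed through increments of the log-rank statistic [1, 2]. Bauer and Posch [3] observed that this can fail when the design is changed in the light of auxiliary data. If one arm contains more progressed patients at the interim analysis, the next increment of the statistic for overall survival (OS) is partly predictable. Patient-wise separation [4, 5, 6] avoids the problem but may ignore observed deaths. The worst-case adjustment of [7] uses all deaths and is conservative.

A third approach restricts the auxiliary information or the disease process. Categorical surrogates are treated in [8]. Danzer, Faldum, Simon, Hero and Schmidt [9] embed several endpoints, such as progression-free survival (PFS) and OS, in a Markovian multi-state model and compare only patients in the same state. Their stagewise statistics are asymptotically independent, and they name semi-Markov models as a subject for further work. Tests of the marginal OS distribution in Markovian illness-death models were added in [10].

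Mortality after progression commonly depends on when the progression occurred and on other markers. So which assumption is really needed if one wants unrestricted interim decisions, error control and undiminished power together?

We answer this for 1:1 randomisation and any known convex class of bounded relative risks. Theorem 1 gives a necessary and sufficient condition for asymptotic error control without loss of local power, and another for exact error control. Between the two, it determines the optimal rate of inflation for a family of classes that includes Hölder balls. The lower bounds apply to all stagewise tests. The upper bounds hold for every interim rule and do not require the relative risks to be estimated.

Several ingredients have a history in other settings. Finite fat-shattering dimension characterises uniform Glivenko–Cantelli classes [11]. Weights orthogonal to covariates within risk sets underlie Aalen's additive model [12], and balancing against a function class is standard in causal inference [13, 14]. Armstrong and Kolesár [15] found the smoothness threshold $d/2$ for root-$n$ inference conditional on treatments and covariates. It is the closest precedent for our condition for exactness. Hiding an effect in a rough nuisance function goes back to [16] (see also [17]), and shattered sets are used for lower bounds on treatment effect estimation in [18]. Our contribution is the characterisation of the attainable inflation in adaptive survival trials, together with tests that attain it.

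Section 2 explains the results for PFS and OS. Section 3 sets up the general model, and Section 4 contains the main theorem and the tests. Section 5 turns the tests into confirmatory designs, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Main application example: PFS & OS

Patients start in state 0 and may progress (state 1) or die (state 2). Let $s$ be the time since randomisation and $Z_i\in\{0,1\}$ the treatment indicator. Suppose that the intensity of death after progression is
$$\lambda^{12}(s)\,f_s(W_i(s))\,(\delta^{12})^{Z_i},$$
where $W_i(s)$ summarises the history and the unknown function $f_s$ lies in a class $\mathcal F$. The Markov model is $\mathcal F=\{1\}$. Taking $W_i(s)$ to be the time since progression includes semi-Markov models.

The procedure of [9] gives each patient at risk a score, and the scores sum to zero within each state. Under the Markov null hypothesis, the score of the next patient to die therefore has mean zero, whatever was seen at the interim analysis. Without the Markov property we look for scores $a_i$ that make
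$$\sum_{i\text{ at risk}}a_i f(W_i(s))$$
negligible for $f\in\mathcal F$. To retain power, the scores must stay close to $+1$ for controls and $-1$ for treated patients. The size of $\mathcal F$ decides whether both are possible.

If $\mathcal F$ consists of functions of the time since progression with a common bound on their total variation, we obtain exact error control and full local power. If it is a Hölder ball of exponent $\beta\le1/2$ in the progression time, these two aims are incompatible, although the inflation can be made stretched-exponentially small. Without any quantitative restriction, part of the follow-up is useless to an exact test.

**Proposition 1.** *Assume no dropout. Let $W$ be the progression time and $\mathcal F$ the class of all infinitely differentiable functions with values in $[1,L]$. Suppose that a stagewise test has conditional level $\alpha$, given the interim data, whenever treatment has no effect.*

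*Let $P$ be a Markov model with transition-wise hazard ratios and $1/L\le\delta^{12}\le1$. Let $P_0$ be the same model without treatment effect. For every sample size and design, the conditional power under $P$ is almost surely at most that of the best level $\alpha$ test of $P_0$ against $P$ that ignores all further follow-up of the patients alive with progression at the interim analysis.*

## 3 General framework

### 3.1 Patients and hypotheses

Patients $i=1,\dots,n$ are independent and identically distributed, with $\mathbb P(Z_i=1)=1/2$. Put $\zeta_i=1-2Z_i$. All data of a patient other than $Z_i$ form the patient's *course*. Let $\mathcal A_i(s)$ contain $Z_i$ and everything recorded up to trial time $s$.

Let $\mathcal E$ be a finite set of event types, such as transitions of a multi-state model. Different types do not occur simultaneously. The course includes counting processes $N_i^e$, predictable at-risk indicators $Y_i^e$ and a predictable process $W_i$ with values in a space $\mathcal W$. We assume that $N_i^e$ has the $\mathcal A_i$-intensity
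$$Y_i^e(s)\,\lambda^e(s)\,f^e_s(W_i(s))\,(\delta^e)^{Z_i},\qquad f_s^e\in\mathcal F,\qquad \int_0^\infty\lambda^e(s)\,ds\le\Lambda. \tag{1}$$

Here $0<\Lambda<\infty$ is fixed, and $\mathcal F$ is a known, non-empty, convex class of measurable functions $\mathcal W\to[1,L]$. The baselines and the measurable maps $(s,w)\mapsto f_s^e(w)$ are unknown. Dropout is included in $Y_i^e$, and the rest of the course is unrestricted. We assume that some countable subclass is dense in $\mathcal F$ on every finite subset of $\mathcal W$. All minimisers below can then be chosen measurably.

The one-sided hypothesis $H_{\mathcal E}$ states that $\delta^e\ge1$ for all $e\in\mathcal E$. The global null hypothesis $H_0$ states that all $\delta^e=1$ and that $Z_i$ is independent of the course.

### 3.2 Designs

Analyses take place at calendar dates $0=t_0<t_1<\cdots$. Patients enter in the order of their indices at dates $R_1\le R_2\le\cdots$, and not all need to enter. Let $\mathcal G_r$ contain all data recorded by $t_r$, together with outside randomness that is independent of the patients.

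A *design* chooses $t_r$ and the entry dates in $[t_{r-1},t_r)$ as arbitrary functions of $\mathcal G_{r-1}$. Random accrual is part of the outside randomness. Dates lie in a fixed countable set containing the integers.

We consider one stage $r$ at a time and write $\mathcal G=\mathcal G_{r-1}$. At trial time $s>0$, this stage observes the patients with
$$t_{r-1}<R_i+s\le t_r. \tag{2}$$
Their indices form an interval. Let $\mu^e$ be the expected number of type $e$ events in the stage given $\mathcal G$, and put $\mu=\sum_e\mu^e$.

### 3.3 Inflation and power

A *test* provides, for every $n$, design and stage, a possibly randomised $p$-value computed from the data available at $t_r$. Its *inflation* is
$$I_n(\alpha)=\sup\,\mathbb E\big[(\mathbb P(p\le\alpha\mid\mathcal G)-\alpha)_+\big],$$
where the supremum is over all laws satisfying (1) and $H_0$, all designs and all stages.

To interpret this quantity, let an investigator choose between this stage and another continuation of conditional level exactly $\alpha$. The largest type I error rate that such a choice can produce is $\alpha+I_n(\alpha)$. The condition $I_n\equiv0$ is the usual requirement on stagewise $p$-values [19].

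A *local sequence* is a sequence of laws satisfying (1) with $\delta^e=\exp(-\theta^e/\sqrt n)$. We require it to be contiguous to some sequence under which treatment is independent of the course. All other parts of the law may vary with $n$.

A test is *lossless* if
$$\mathbb P(p\le\alpha\mid\mathcal G)-\Phi\Big(\tfrac\theta2\sqrt{\mu/n}-\Phi^{-1}(1-\alpha)\Big)\xrightarrow{\ \mathbb P\ }0 \tag{3}$$
for every local sequence with all $\theta^e=\theta>0$, and all designs and stages for which $\mu/n$ is bounded away from zero in probability. This is Schoenfeld's power formula [20] for a log-rank test with $\mu$ events in a homogeneous population.

### 3.4 Size of the class

The class $\mathcal F$ *$\gamma$-shatters* $w_1,\dots,w_N$ if there are levels $h_j$ such that, for every $\sigma\in\{\pm1\}^N$, some $f\in\mathcal F$ satisfies $\sigma_j(f(w_j)-h_j)\ge\gamma$ for all $j$. By convexity, this means that the vectors $(f(w_j))_j$ fill the cube $h+[-\gamma,\gamma]^N$. The *fat-shattering dimension* $v(\gamma)$ is the supremum of such $N$. It counts the histories whose risks can be moved up or down by $\gamma$ independently.

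We also use the Kolmogorov width
$$\omega(k)=\sup_{m,\,w_1,\dots,w_m}\ \min_{\dim V\le k}\ \sup_{f\in\mathcal F}\ m^{-1/2}\operatorname{dist}\big((f(w_j))_j,V\big),$$
where $V$ ranges over linear subspaces of $\mathbb R^m$ and the distance is Euclidean.

## 4 Main result and construction of the tests

**Theorem 1.** *Assume the framework of Section 3 and fix $\alpha\in(0,1)$.*

**(a)** *A lossless test with $I_n(\alpha)\to0$ exists if and only if $v(\gamma)<\infty$ for every $\gamma>0$. If this condition fails, then for every test with $I_n(\alpha)\to0$ and every $\theta>0$ there are a local sequence and a design, with $\mu/n$ bounded away from zero, along which the asymptotic power is at most $\alpha$.*

**(b)** *A lossless test with $I_n(\alpha)=0$ for all $n$ exists if and only if $v(\gamma)=o(\gamma^{-2})$ as $\gamma\to0$.*

**(c)** *Suppose that $v(\gamma)\ge c\gamma^{-q}$ for small $\gamma$ and $\omega(k)\le Ck^{-1/q}$ for large $k$, where $c,C>0$ and $q\ge2$. Let $\ell_n\to\infty$. A lossless test with $I_n(\alpha)\le e^{-\ell_n}$ for all large $n$ exists if and only if $\ell_n=o(n^{2/q})$.*

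The table lists some consequences, which are verified in Appendix A.4. All functions take values in $[1,L]$ with $L>1$.

| Class $\mathcal F$ | Inflation attainable by a lossless test |
|---|---|
| $\{1\}$ (Markov models) | $0$ |
| Total variation at most $B$ in one real variable (semi-Markov models) | $0$ |
| Convex hull of a VC-subgraph class (Cox models with bounded markers and bounded time-varying coefficients) | $0$ |
| Hölder ball of radius $2L$ on $[0,1]^d$, $\beta>d/2$ | $0$ |
| The same with $\beta\le d/2$ | $e^{-\ell_n}$ if and only if $\ell_n=o(n^{2\beta/d})$ |
| $2+\langle b,w\rangle$ with $b,w$ in the unit ball of $\ell^2$ | $e^{-\ell_n}$ if and only if $\ell_n=o(n)$ |
| All smooth functions on an interval | Does not tend to $0$ |

### 4.1 From events to signs

The tests turn each event into a coin toss. Since the number of tosses must not depend on their outcomes, we fix it with a small pilot sample. In each stage, put every patient in the pilot sample independently with probability $n^{-1/3}$. Let $D^e$ be the integer part of $n^{1/3}$ times the number of type $e$ events among pilot patients in this stage.

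Let $J=J^e(s)$ be the set of non-pilot patients who satisfy (2) and $Y_i^e(s)=1$. Each receives a score $a_i=a_i^e(s)\in[-1,1]$, defined below. If patient $i\in J$ has a type $e$ event at time $s$, draw a sign $\xi\in\{\pm1\}$ with mean $a_i$.

List the signs of each type in order of trial time. Let $S^e$ be the sum of the first $D^e$ signs, filling up with fair signs if necessary. With $S=\sum_eS^e$ and $D=\sum_eD^e$, set
$$p=G_D(S-\tau), \tag{4}$$
where $G_D(x)$ is the probability that a sum of $D$ fair signs is at least $x$. The shift $\tau\ge0$ depends on the scores. From now on we abbreviate $W_i=W_i(s)$ and write $T(x)=\max(-1,\min(1,x))$.

### 4.2 Exact scores

Choose $u\in[0,1]^J$ to minimise
$$\sum_{i\in J}(1-u_i)+\sqrt n\,\sup_{f\in\mathcal F}\Big|\sum_{i\in J}\zeta_iu_if(W_i)\Big|. \tag{5}$$
Let $\eta$ be the supremum in (5) at the minimiser. Reduce the weights of the controls proportionally, so that their total falls by $\eta$, or to zero if it is smaller than $\eta$. With these weights put $a_i=\zeta_iu_i$ and $\tau=0$. Because $f\ge1$,
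$$\sum_{i\in J}a_if(W_i)\le0\qquad\text{for all }f\in\mathcal F. \tag{6}$$

For $\mathcal F=\{1\}$, one solution is $a_i=(\bar Z-Z_i)/\max(\bar Z,1-\bar Z)$, where $\bar Z$ is the treated fraction of $J$. Up to sign and scale, this is the score of [9].

### 4.3 Approximate scores

Suppose that
$$\ell_n\to\infty,\qquad \ell_n\,\omega(\varepsilon n)^2\to0\quad\text{for every }\varepsilon>0. \tag{7}$$
Choose integers $K=K_n\to\infty$ so slowly that $K\le\min(\ell_n,\sqrt n)$ and $K^6\ell_n\omega(n/K^2)^2\to0$. Put $\tau=\sqrt n/K$. Divide the indices into $K$ consecutive blocks of size at most $n'=\lceil n/K\rceil$. Draw independent half-normal variables $|g_i|$, and put $g_i=\zeta_i|g_i|$ and $x_i=T(Kg_i)$.

For each block $b$ all of whose members satisfy (2), let $J_b$ be its intersection with $J$. Choose a subspace $V_b\subset\mathbb R^{J_b}$ of dimension at most $n/K^2$ that attains the minimum in the definition of $\omega$ for the points $(W_i)_{i\in J_b}$. Let $(\tilde a_i)_{i\in J_b}$ be the Euclidean projection of $(x_i)_{i\in J_b}$ onto
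$$V_b^\perp\cap[-1,1]^{J_b}.$$
Put $\tilde a_i=0$ for the remaining members of $J$. Finally, set
$$a_i=(1-\kappa)\tilde a_i-\kappa,\qquad \kappa=\min(1,\tau/|J|).$$

**Theorem 2.** *The test (4) has the following properties.*

**(i)** *With exact scores, $\mathbb P(p\le y\mid\mathcal G)\le y$ almost surely for all $y\in[0,1]$. This holds for every $n$, every design and every law satisfying (1) and $H_{\mathcal E}$.*

**(ii)** *With approximate scores satisfying (7), and for all large $n$,*
$$\mathbb E\sup_y\big(\mathbb P(p\le y\mid\mathcal G)-y\big)_+\le e^{-\ell_n}$$
*uniformly over designs and over laws satisfying (1) and $H_0$.*

**(iii)** *Use approximate scores satisfying (7), or exact scores with $v(\gamma)=o(\gamma^{-2})$. Along every local sequence and all designs,*
$$D^e=\mu^e+o_{\mathbb P}(n),\qquad S^e=S_*^e+\frac{\theta^e\mu^e}{2\sqrt n}+o_{\mathbb P}(\sqrt n).$$
*Given $\mathcal G$ and $(D^e)_e$, the $S_*^e$ are independent sums of $D^e$ fair signs. In particular, the test is lossless.*

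## 5 Group sequential and adaptive designs

Consider a combination test with $m$ stages [19]. We regard it as a function $\varphi(p_1,\dots,p_m)\in[0,1]$ that is non-increasing in each argument and has mean at most $\alpha$ for independent uniform arguments. This includes early stopping.

**Corollary 1.** *For every $n$ and every design, the combination test with exact scores has level $\alpha$ under (1) and $H_{\mathcal E}$. With approximate scores satisfying (7), its level under (1) and $H_0$ is at most $\alpha+me^{-\ell_n}$ for all large $n$.*

*Proof.* Let $\epsilon_r=\sup_y(\mathbb P(p_r\le y\mid\mathcal G_{r-1})-y)_+$. For every non-increasing $\psi:[0,1]\to[0,1]$, integration over level sets gives $\mathbb E[\psi(p_r)\mid\mathcal G_{r-1}]\le\int_0^1\psi+\epsilon_r$. Apply this for $r=m,\dots,1$ and use Theorem 2. ∎

For PFS and OS, use exact scores with the sets $\mathcal E=\{01,02\}$, $\{02,12\}$ and $\{01,02,12\}$. The third hypothesis is the intersection of the first two. The closed test therefore controls the familywise error rate strongly in finite samples. In particular, the test for the death intensities remains valid under any treatment effect on progression. At an interim analysis, Theorem 2(iii) supplies the conditional power for any proposed continuation.

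## 6 Discussion

In model (1), the Markov property is one instance of a more general condition. Unrestricted interim decisions are compatible with full local power and asymptotic error control precisely when the fat-shattering dimension is finite at every scale. Exactness requires more, but is available for the semi-Markov and Cox-type models in Section 4. For Hölder balls, every positive smoothness already makes the inflation smaller than any power of $1/n$.

The results have limits.

- As in [9], the hypotheses concern intensities given the history. They do not concern the marginal OS distribution studied in [10].
- The class $\mathcal F$ must be specified in advance, and (1) must hold given all information available to the investigator.
- The characterisations are uniform over the distribution of histories. A particular distribution may be easier.
- The approximate scores are proved valid only under the global null hypothesis.
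- The tests are randomised and reserve a fraction $n^{-1/3}$ of the patients for counting events. Their power at moderate sample sizes has not been studied here.

The optimal rate of inflation remains open for classes whose widths and shattering scales have different orders.

## Appendix

### A.1 Properties of the scores

Write $v_{\mathcal C}$ for the fat-shattering dimension of a class $\mathcal C$. We use three published results.

- **Entropy bound [21].** There are absolute constants $C_0,c_0>0$ such that any class $\mathcal C$ of $[-1,1]$-valued functions is covered by at most $(2/\varepsilon)^{C_0v_{\mathcal C}(c_0\varepsilon)}$ balls of radius $\varepsilon\in(0,1)$ in $L^2(Q)$, for every finitely supported probability measure $Q$.
- **Difference bodies [22].** Every convex body $A\subset\mathbb R^N$ satisfies $\operatorname{vol}(A-A)\le4^N\operatorname{vol}(A)$.
- **Gaussian concentration [23].** An $M$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2M^2)}$.

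**Lemma 1.** *There is an absolute constant $c>0$ such that $v(c\gamma)\ge c\,v_{\mathcal F-\mathcal F}(\gamma)$.*

*Proof.* Suppose that $\mathcal F-\mathcal F$ $\gamma$-shatters $N$ points. By convexity and symmetry, its restriction to these points contains $Q=[-\gamma,\gamma]^N$. Hence the restriction of $\mathcal F$ contains a polytope $A$ with $Q\subset A-A$.

The set $A+Q\subset2A-A$ lies in a translate of $2(A-A)$, so its volume is at most $8^N\operatorname{vol}A$. We have
$$\int\operatorname{vol}(A\cap(x+Q))\,dx=\operatorname{vol}A\cdot\operatorname{vol}Q,$$
and the integrand vanishes outside $A+Q$. Thus $\operatorname{vol}(A\cap(x+Q))\ge8^{-N}\operatorname{vol}Q$ for some $x$.

Translating and dividing by $\gamma$ gives a subset of $[-1,1]^N$ of volume at least $4^{-N}$. A ball of radius $1/40$ in the normalised Euclidean norm has volume at most $(\sqrt{2\pi e}/40)^N\le8^{-N}$. At least $2^N$ such balls are therefore needed to cover the subset. By the entropy bound, it $(c_0/40)$-shatters at least $N\log2/(C_0\log80)$ coordinates. ∎

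For $G\subset\mathbb R^J$, put $R(G)=\sup_{g\in G}\sum_{i\in J}\zeta_iT(g_i)$.

**Lemma 2.** *If $G$ is convex and symmetric, then*
$$\min_{u\in[0,1]^J}\Big\{\sum_i(1-u_i)+\sup_{g\in G}\sum_i\zeta_iu_ig_i\Big\}\le R(G).$$
*For any $G$, independent fair signs $\zeta_i$, $m\ge|J|$ and $\varepsilon\in(0,1)$,*
$$\mathbb P(R(G)>2\varepsilon m)\le(2/\varepsilon)^{C_0v_G(c_0\varepsilon)}e^{-m\varepsilon^2/2}.$$

*Proof.* The objective is affine in each argument and $[0,1]^J$ is compact, so the minimum and supremum may be exchanged. The minimum over $u_i$ is $\min(1,\zeta_ig_i)\le\zeta_iT(g_i)$. This proves the first claim.

Every set that is $\gamma$-shattered by $T\circ G$ is $\gamma$-shattered by $G$. Take an $\varepsilon$-net of $T\circ G$ from the entropy bound. Passing to the net changes the sum by at most $\varepsilon m$. Hoeffding's inequality and a union bound give the second claim. ∎

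Write $f_i=f_s^e(W_i)$, and define
$$\Delta^e(s)=\frac1n\sum_{i\in J}|a_i-\zeta_i|+\frac1{\sqrt n}\Big|\sum_{i\in J}a_if_i\Big|.$$

**Lemma 3.** *Let treatment be independent of the course. Under either condition of Theorem 2(iii), $\mathbb E\Delta^e(s)\to0$ uniformly in $s$, $f_s^e\in\mathcal F$, the law and the design. For approximate scores and large $n$, also*
$$\mathbb E\Big(\sum_{i\in J}a_if_i\Big)_+\le2K\tau e^{-2\ell_n}. \tag{8}$$

*Proof.* Condition on all courses and pilot indicators. The $\zeta_i$ remain independent fair signs, although the design may depend on them.

*Exact scores.* Let $n\Delta_0$ be the minimum of (5). Taking $u=0$ shows that $\Delta_0\le1$. Reducing the control weights removes total weight at most $\eta$ and changes the imbalance by at most $L\eta$. Hence $\Delta^e(s)\le(L+2)\Delta_0$.

Fix a set $J$ and $f_0\in\mathcal F$. For $f,g\in\mathcal F$ and $y\in[0,1]$,
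$$yf-(1-y)g=[yf+(1-y)f_0]-[(1-y)g+yf_0]+(2y-1)f_0 .$$
So $\operatorname{conv}(\mathcal F\cup-\mathcal F)\subset(\mathcal F-\mathcal F)+[-1,1]f_0$. Round the coefficient of $f_0$ to a multiple of $1/n$. The first part of Lemma 2 gives
$$n\Delta_0\le L\sqrt n+\max_{|k|\le n}R\big(\sqrt n\,(\mathcal F-\mathcal F+kf_0/n)\big).$$
By Lemma 1, each class on the right has dimension at most $c^{-1}v(cc_0\varepsilon/\sqrt n)=o(n)$ at scale $c_0\varepsilon$. The second part of Lemma 2 then gives
$$\mathbb P(\Delta_0>2\varepsilon+L/\sqrt n)\le e^{-n\varepsilon^2/2+o(n)}.$$
By (2), the actual risk set is one of at most $n^2+1$ fixed sets, whatever the design. A union bound proves the claim.

*Approximate scores.* Carry out the projection in every block, using its non-pilot members with $Y_i^e(s)=1$. This does not involve the design, and it agrees with Section 4.3 for the blocks used there. Write $\omega=\omega(n/K^2)$, $\beta_b=\sum_{i\in J_b}\tilde a_if_i$ and $B=\sum_b|\beta_b|$.

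The vector $g$ is standard Gaussian. Since $\tilde a\perp V_b$ on $J_b$, we may replace $(f_i)$ in $\beta_b$ by its component orthogonal to $V_b$. That component has norm at most $\omega\sqrt n$. Projection onto a symmetric closed convex set is odd and 1-Lipschitz. Thus $\beta_b$ is an odd, $K\omega\sqrt n$-Lipschitz function of $g$.

If $\omega=0$, then $B=0$. Otherwise, Gaussian concentration gives $\mathbb P(B>t)\le2Ke^{-t^2/(2\sigma^2)}$ with $\sigma^2=K^4\omega^2n$. For large $n$ we have $\tau^2/\sigma^2\ge4\ell_n\ge1$, so integration yields
$$\mathbb E(B-\tau)_+\le2K\tau e^{-2\ell_n}.$$
Since $1\le f_i\le L$, the final adjustment of the scores gives
$$\Big(\sum_Ja_if_i\Big)_+\le(B-\tau)_+,\qquad \Big|\sum_Ja_if_i\Big|\le B+L\tau .$$
This proves (8). It also shows that the second term of $\Delta^e(s)$ has mean $O(1/K)$.

For the first term, apply Lemma 2 with $G=V_b$ and $m=n'$. At every scale, $v_G\le\dim V_b\le n'/K$. Hence $\mathbb E R(V_b)=o(n')$ uniformly. The supremum over a subspace is either zero or infinite. So there is a vector $a^\circ=(\zeta_iu_i)$ in $V_b^\perp\cap[-1,1]^{J_b}$ with $\|a^\circ-\zeta\|^2\le R(V_b)$.

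On $J_b$, the definition of the projection gives
$$\|\tilde a-\zeta\|\le\|a^\circ-\zeta\|+2\|x-\zeta\|,$$
and $\mathbb E\|x-\zeta\|^2\le n'/K$. By the Cauchy–Schwarz inequality, each block contributes $o(n')$ to $\mathbb E\sum|\tilde a_i-\zeta_i|$. At most two blocks meet the interval (2) without lying in it, and they contribute at most $2n'$. The final adjustment contributes at most $2\tau$. The total is $o(n)$. ∎

### A.2 Proof of Theorem 2

Put $s_i=(t_{r-1}-R_i)_+$. Let $\mathcal H_s$ be generated by $\mathcal G$, the pilot indicators, all pilot data, the variables $|g_i|$, the fields $\mathcal A_i(s\vee s_i)$, and the signs drawn up to trial time $s$. The numbers $D^e$ are $\mathcal H_0$-measurable and the scores are predictable.

Dates take countably many values, so we may condition on them. By induction over stages, the event that they take given values depends only on outside randomness and on the fields $\mathcal A_i(s_i)$. Independence of patients now has two consequences. Patients are conditionally independent given $\mathcal G$. Moreover, within the window (2), the non-pilot counting processes keep the intensities (1) with respect to $\mathcal H$.

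Enumerate the non-pilot events of the stage in order of trial time, followed by the filling steps. Let $\xi_m$ be the sign at step $m$. Given the strict past, the event time and the type, the patient who has the event is drawn with probability proportional to the intensity [24]. So the conditional mean of $\xi_m$ is
$$b_m=\frac{\sum_{i\in J}a_if_i(\delta^e)^{Z_i}}{\sum_{i\in J}f_i(\delta^e)^{Z_i}}. \tag{9}$$
For filling steps, $b_m=0$.

If $\xi_m$ has the sign of $b_m$, reverse it with probability $|b_m|/(1+|b_m|)$, and include this randomisation in the past. Call the result $\xi_m^*$. It is conditionally fair. The difference $\xi_m-\xi_m^*$ has conditional mean $b_m$ and takes only the values $0$ and $2\operatorname{sign}(b_m)$.

Given $\mathcal H_0$, the first $D^e$ starred signs of all the lists are independent and fair. To see this, take any non-empty set of these positions. Whether step $m$ fills the last of them is known before its sign is drawn. Their product therefore has conditional mean zero, and such moments determine the law.

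Let $S_*^e$ and $S_*$ be the starred sums. Then
$$\mathbb P(G_D(S_*)\le y\mid\mathcal H_0)\le y. \tag{10}$$

**(i)** Exact scores are non-positive for treated patients. If $\delta^e\ge1$, (6) therefore implies $b_m\le0$. Hence $S\le S_*$, and (10) gives the claim.

**(ii)** Let $X=\sum_m(\xi_m-\xi_m^*)_+$. Under $H_0$, (8) and (9) give
$$\mathbb EX=\sum_e\int\lambda^e(s)\,\mathbb E\Big(\sum_Ja_if_i\Big)_+ds\le2|\mathcal E|\Lambda K\tau e^{-2\ell_n}.$$
If $X\le\tau$, then $p\ge G_D(S_*)$. By (10), the expectation in (ii) is at most
$$\mathbb P(X>\tau)\le2|\mathcal E|\Lambda Ke^{-2\ell_n}.$$
This is at most $e^{-\ell_n}$ for large $n$, because $K\le\ell_n$.

**(iii)** Each patient's event count has a bounded compensator, and hence a bounded second moment. Conditional independence and Chebyshev's inequality show that $D^e$ and the number of non-pilot type $e$ events both equal $\mu^e+O_{\mathbb P}(n^{2/3})$.

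Lemma 3 applies under the sequence to which the local sequence is contiguous. Hence $\int\lambda^e\Delta^e\,ds\to0$ in probability under both sequences.

Put $\rho=\tanh(\theta^e/(2\sqrt n))$, so that $(\delta^e)^{Z_i}=(1+\rho\zeta_i)/(1+\rho)$. We have
$$\sum_J(a_i-\rho)f_i(1+\rho\zeta_i)=\sum_Ja_if_i-\rho\sum_J|a_i-\zeta_i|f_i-\rho^2\sum_J\zeta_if_i .$$
By (9), the sum of $|b_m-\rho|$ over type $e$ events has a compensator bounded by a constant times
$$\sqrt n\int\lambda^e\Delta^e\,ds+1=o_{\mathbb P}(\sqrt n).$$
By Lenglart's inequality [25], the sum itself is $o_{\mathbb P}(\sqrt n)$. Over the first $D^e$ positions of the list, it follows that
$$\sum b_m=\rho\mu^e+o_{\mathbb P}(\sqrt n),\qquad \sum|b_m|=O_{\mathbb P}(\sqrt n).$$
The martingale $\sum(\xi_m-\xi_m^*-b_m)$ has predictable variation at most $2\sum|b_m|$, so it is $O_{\mathbb P}(n^{1/4})$. This proves the expansion. Since $\tau=o(\sqrt n)$, the de Moivre–Laplace theorem gives (3). ∎

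### A.3 Proof of Theorem 1

**Sufficiency.** Part (b) follows from Theorem 2(i) and (iii). In part (c), $\ell_n=o(n^{2/q})$ implies (7), so Theorem 2(ii) and (iii) apply.

For part (a), the entropy bound gives $\varepsilon$-nets of $\mathcal F$ whose size does not depend on the points. Their linear spans show that $\omega(k)\to0$. Thus $\ell_n=\min(n,1/\omega(\sqrt n))$ satisfies (7), and Theorem 2 applies again.

**Necessity.** We use the following trial. All patients enter at date 0, and $t_1=1$, $t_2=2$. Patient $i$ has a constant marker $W_i$, uniform on given points $w_1,\dots,w_N$, independent of $Z_i$ and recorded by $t_1$. One event type has baseline $\lambda=\min(\Lambda,1/L)$ on $(1,2]$ and zero elsewhere. The other baselines vanish. Each patient has at most one event, and nothing else is recorded. We test in stage 2.

**Lemma 4.** *Suppose that $w_1,\dots,w_N$ are $\gamma$-shattered and $\gamma\sqrt n\ge2L\theta$. For every test there is a time-constant $f\in\mathcal F$ such that, in this trial with $\delta=e^{-\theta/\sqrt n}$,*
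$$\mathbb P(p\le\alpha)\le\alpha+\frac12\sqrt{(e^{\theta^2}-1)\frac nN}+\exp\Big(\frac{24L^2\theta^2}{\gamma^2}\Big)\sqrt{I_n(\alpha)}. \tag{11}$$

*Proof.* Let $h$ be the centre of the shattered cube, and put $M=\lfloor\gamma\sqrt n/(2L\theta)\rfloor\ge1$. For $k\in\{-M,\dots,M\}^N$ we have $|h_j\delta^{k_j}-h_j|\le\gamma$. So some $f_k\in\mathcal F$ satisfies $f_k(w_j)=h_j\delta^{k_j}$.

Let $P_k^0$ and $P_k^1$ be the laws with relative risk $f_k$ and hazard ratio $1$ and $\delta$, respectively. The interim data $(W,Z)$ have the same law under all of them. Put $\psi_k=P_k^0(p\le\alpha\mid W,Z)$. Then $\mathbb E(\psi_k-\alpha)_+\le I_n(\alpha)$ for every $k$.

Given $(W,Z)$, put $z_j=Z_i$ if $i$ is the only patient at $w_j$, and $z_j=0$ otherwise. Let $C$ count the patients who share their marker value, so that $\mathbb EC\le n^2/N$. For $\max_j|k_j|<M$, the conditional laws $P_k^1$ and $P_{k+z}^0$ differ only for these $C$ patients.

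Multiplying a hazard by $\delta$ gives a likelihood ratio with second moment at most $e^{(1-\delta)^2}\le e^{\theta^2/n}$ when the cumulative hazard is at most one. The conditional total variation distance is therefore at most $\frac12(e^{\theta^2C/n}-1)^{1/2}$. Since $e^{\theta^2y}-1\le y(e^{\theta^2}-1)$ on $[0,1]$, Jensen's inequality gives
$$P_k^1(p\le\alpha)\le\mathbb E\psi_{k+z}+\tfrac12\sqrt{(e^{\theta^2}-1)n/N}. \tag{12}$$

Now draw the $k_j$ independently from $\pi(l)\propto(M-|l|)_+^2$ on the integers. Let $\pi'(l)=\pi(l-1)$ and $\nu=(\pi+\pi')/2$. Both $\pi$ and $\pi'$ have $\chi^2$-divergence from $\nu$ equal to
$$\frac12\sum_l\frac{(\pi-\pi')^2}{\pi+\pi'}\le\sum_l\big(\sqrt\pi-\sqrt{\pi'}\big)^2=\frac6{2M^2+1}\le\frac3{M^2}.$$

Given $(W,Z)$, the quantity $\psi_{k+z}$ depends on at most $n$ coordinates of $k+z$. These are independent, each with law $\pi$ or $\pi'$. Change their law to $\nu$, which does not depend on the data, and apply the Cauchy–Schwarz inequality. Averaging over $k$ and the data, we obtain
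$$\mathbb E\psi_{k+z}-\alpha\le(1+3/M^2)^{n/2}\sqrt{I_n(\alpha)}.$$
As $M\ge\gamma\sqrt n/(4L\theta)$, the factor is at most $\exp(24L^2\theta^2/\gamma^2)$. Together with (12), this shows that some $k$ satisfies (11). ∎

The likelihood ratio of $P_k^1$ to $P_k^0$ has second moment at most $e^{\theta^2}$. The laws supplied by Lemma 4 thus form a local sequence. If they are supplied only for a subsequence, use any $f\in\mathcal F$ for the other $n$. Moreover, $\mu/n\ge1-e^{-\lambda\delta}$ is bounded away from zero.

**(a)** If $v(\gamma)=\infty$, take $N=n^2$. For any $\theta>0$ and any test with $I_n(\alpha)\to0$, the right side of (11) tends to $\alpha$. This proves both assertions.

For the other two parts, (3) gives a constant $c_*>0$ such that a lossless test has asymptotic power at least $\alpha+2c_*\theta$ in this trial for all $\theta\le1$. Fix an integer $A\ge c_*^{-2}$. If $N\ge An$ and $\theta\le1$, the square-root term involving $N$ in (11) is at most $c_*\theta$. It therefore suffices to make the last term of (11) vanish along a subsequence.

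**(b)** Suppose that $v(\gamma)\ge c\gamma^{-2}$ along a sequence $\gamma\to0$. Take $N=\lceil c\gamma^{-2}\rceil$ and $n=\lfloor N/A\rfloor$. Then $\gamma\sqrt n\to\sqrt{c/A}$, so Lemma 4 applies for a small fixed $\theta>0$. If $I_n(\alpha)=0$, the last term is zero, and the test is not lossless.

**(c)** Suppose that $\ell_n\ge c_1n^{2/q}$ along a subsequence, with $c_1>0$. Take $N=An$ and $\gamma=c_2n^{-1/q}$, with $c_2>0$ so small that $v(\gamma)\ge N$. Since $q\ge2$, we have $\gamma\sqrt n\ge c_2$, and Lemma 4 applies for small $\theta$. If $I_n(\alpha)\le e^{-\ell_n}$, the last term is at most
$$\exp\big\{(24L^2\theta^2/c_2^2-c_1/2)\,n^{2/q}\big\}.$$
This tends to zero when $\theta$ is small enough. ∎

### A.4 The examples and Proposition 1

**Markov and bounded variation classes.** For $\mathcal F=\{1\}$, $v=0$. If functions of total variation at most $B$ shatter $N$ ordered points, consider the two alternating vertices of the cube. The difference of the corresponding functions has variation at least $4\gamma(N-1)$. Hence $v(\gamma)\le1+B/(2\gamma)$.

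**VC hulls.** The convex hull of a bounded VC-subgraph class has uniform $L^2$ entropy $O(\varepsilon^{-q})$ for some $q<2$ [26, Theorems 2.6.7 and 2.6.9]. A shattered cube has exponentially many vertices at mutual normalised distance at least $\gamma$. Thus $v(\gamma)=O(\gamma^{-q})$. The functions $w\mapsto c\exp(b^\top w)$ on $\mathbb R^d$ form a VC-subgraph class.

**Hölder balls.** Piecewise Taylor polynomials give $\omega(k)=O(k^{-\beta/d})$. Adding disjoint bumps to the constant $(1+L)/2$ gives $v(\gamma)\ge c\gamma^{-d/\beta}$. So Theorem 1(c) applies when $\beta\le d/2$.

A random vertex of a shattered cube has mean squared distance at least $\gamma^2N/2$ from any subspace of dimension at most $N/2$. Hence $\omega(N/2)\ge\gamma/\sqrt2$, which gives $v(\gamma)=O(\gamma^{-d/\beta})$. So Theorem 1(b) applies when $\beta>d/2$.

**Linear functions on $\ell^2$.** Orthonormal points give $v(\gamma)\ge\lfloor\gamma^{-2}\rfloor$. The normalised Gram matrix of any points has trace at most one. Its leading $k-1$ eigenvectors and the constant vector therefore give $\omega(k)\le k^{-1/2}$ for integers $k\ge1$. Theorem 1(c) applies with $q=2$.

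**All smooth functions.** Every finite set is $(L-1)/2$-shattered, so Theorem 1(a) applies.

*Proof of Proposition 1.* Write $\delta=\delta^{12}$. Consider the null models that agree with $P_0$ except that the intensity of death after progression is $\delta\lambda^{12}(s)f(W)$. Let $f$ range over a countable family of smooth functions with values in $[1,1/\delta]$. For every finite union of bounded rational intervals and every integer $k\ge1$, the family is to contain a function equal to $1$ on that union and to $1/\delta$ outside its $1/k$-neighbourhood.

The law of the interim data under $P$ is absolutely continuous with respect to each of these null laws. So, for $P$-almost all interim data, the test has conditional level $\alpha$ under all of them simultaneously. Fix such data, with distinct progression times. Let $U$ be the set of patients alive with progression.

Choose $f_k$ in the family equal to $1$ at the progression times of the treated members of $U$, and converging to $1/\delta$ at every other point. Later progressions almost surely avoid this finite set. The conditional likelihoods of the stage data therefore converge almost surely. By Scheffé's lemma, the conditional laws converge in total variation to the law under which $U$ follows $P$ and all other patients follow $P_0$. The test has conditional level $\alpha$ under this limit.

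Average its rejection indicator over the future of $U$ under $P$. The result is a test based on the other patients alone. It has level $\alpha$ under $P_0$ and the same conditional power under $P$. ∎
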